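\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\La}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\SF}{\mathbf{S5}}
\newcommand{\KF}{\mathbf{K4}}
\newcommand{\ok}{\mathrm{ok}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{The cost of eliminating announcements:\\ necessity, contingency and accident}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduction axioms eliminate public announcements from standard modal logic and from the logic of contingency and accident. We ask when an elimination can keep formulas short. In single-agent $\SF$, announcing the negations of $n$ Moore sentences, about $n$ different variables, gives a formula whose shortest static equivalent has size $2^{\Theta(n)}$ in terms of necessity or contingency, and size $2^{\Theta(\sqrt n)}$ once accident is allowed. With two agents, one variable suffices for an exponential gap between public announcement logic and epistemic logic. This completes the answer to a question of Lutz, which was known for four or more agents. We then classify all normal extensions of $\KF$, assuming infinitely many variables. Announcements can be eliminated at polynomial cost exactly when the chains in the finite frames of the logic have bounded length. In every other case the cost is $2^{\Omega(n)}$ for standard modal logic, and $2^{\Omega(\sqrt n)}$ for the logic of contingency and accident.
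\end{abstract}

\section{Introduction}

A proposition is contingent, $\nabla\phi$, when both it and its negation are possible. It is accidental, $\bullet\phi$, when it holds although its negation is possible. On the epistemic reading, $\bullet p$ is the Moore sentence `$p$ is true but not known'. Fan~\cite{Fan18} brought the two operators into one language and extended it with public announcements. He gave reduction axioms that remove the announcements, and used them to prove that $\neg\bullet p$ is successful: it remains true after being announced.

Since Plaza~\cite{Plaza}, reduction axioms have been the standard way of showing that a dynamic language says nothing new. They copy subformulas, however, and so they leave open whether the dynamic language says the same things much more briefly. Lutz~\cite{Lutz} proved that announcements give an exponential saving over arbitrary frames, and raised the question for the $\SF$ frames of epistemic logic. French, van der Hoek, Iliev and Kooi~\cite{FHIK} answered it for four or more agents. Van Ditmarsch, Fan, van der Hoek and Iliev~\cite{DFHI} showed that over arbitrary frames one agent and one variable suffice, and that there contingency is exponentially more succinct than necessity.

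For single-agent $\SF$ there is a reason to expect no gap. In propositional logic, the choice of a complete finite set of connectives affects size only polynomially, by a theorem of Pratt~\cite{Pratt}. Berkholz, Kuske and Schwarz~\cite{BKS} showed that the choice of Boolean connectives matters exponentially over reflexive frames, and Pfau~\cite{Pfau} extended this to $\mathbf{S4}$. But over $\SF$ it matters only polynomially~\cite{BKS}.

We show that announcements give an exponential saving even there, and that the successful formulas $\neg\bullet p$ already achieve it. The same example separates contingency from accident. Our lower bounds for one agent rest on a counting lemma: along a suitable family of models, the modal subformulas of a short formula change their truth values only a few times. The lemma applies to every transitive frame with a long enough chain. Together with an upper bound for short chains, it decides for every transitive logic whether announcements can be eliminated at polynomial cost.

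The results are as follows. Items 1--3 assume infinitely many variables.
\begin{enumerate}
\item Over $\SF$, the shortest equivalents of $\lr{\neg\bullet p_1}\cdots\lr{\neg\bullet p_n}\top$ have size $2^{\Theta(n)}$ in terms of necessity or contingency, and size $2^{\Theta(\sqrt n)}$ in terms of accident, with or without the other two (Sec.~\ref{sec.moore}).
\item A normal extension of $\KF$ eliminates announcements at polynomial cost iff its finite frames have chains of bounded length. This holds both for standard modal logic and for the logic of contingency and accident (Sec.~\ref{sec.trans}).
\item The same condition characterizes the normal extensions of $\KF$ in which every finite set of modally defined connectives can be eliminated at polynomial cost (Sec.~\ref{sec.dichotomy}).
\item Over multi-agent $\SF$ with a nonempty set of variables, announcements give an exponential saving iff there are at least two agents or infinitely many variables (Sec.~\ref{sec.two}).
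\end{enumerate}

\section{Syntax and semantics}

Until Sec.~\ref{sec.two}, there is one agent, and the set $\BP$ of variables is infinite.

\begin{definition}
The language $\La(\nabla,\bullet,\Diamond,[\cdot])$ is given by
$$\phi::=p\in\BP\mid\top\mid\neg\phi\mid\phi\land\phi\mid\nabla\phi\mid\bullet\phi\mid\Diamond\phi\mid\lr{\phi}\phi.$$
A sublanguage is named by the non-Boolean operators it keeps, with $[\cdot]$ standing for announcements. A formula without announcements is {\em static}. The {\em size} $|\phi|$ is the number of nodes in the syntax tree of $\phi$.
\end{definition}

We write $\Delta\phi$, $\circ\phi$, $\Box\phi$ for $\neg\nabla\phi$, $\neg\bullet\phi$, $\neg\Diamond\neg\phi$. Formulas are interpreted in Kripke models $\M=\lr{S,R,V}$, with the usual clause for $\Diamond$ and
\[
\begin{array}{|lll|}
\hline
\M,x\vDash\nabla\phi&\iff&\M,x\vDash\Diamond\phi\land\Diamond\neg\phi\\
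\M,x\vDash\bullet\phi&\iff&\M,x\vDash\phi\land\Diamond\neg\phi\\
\M,x\vDash\lr{\psi}\phi&\iff&\M,x\vDash\psi\text{ and }\M|_\psi,x\vDash\phi\\
\hline
\end{array}
\]
Here $\M|_\psi$ is the submodel on the worlds that satisfy $\psi$. Thus $\lr{\chi_1}\cdots\lr{\chi_n}\top$ is true exactly at the worlds that survive the $n$ announcements.

Every formula is equivalent on all models to one in $\La(\Diamond)$, so it makes sense to speak of equivalence in a normal modal logic $L$. One language {\em translates polynomially} into another over $L$ if, for some polynomial $f$, each formula $\phi$ of the first has an $L$-equivalent of size at most $f(|\phi|)$ in the second. All our lower bounds remain true, with the same proofs, if the target language has arbitrary Boolean connectives.

Let $R^=$ be the reflexive closure of $R$. Put $\Diamond^=\phi=\phi\vee\bullet\neg\phi$ and $\Box^=\phi=\phi\land\circ\phi$.

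\begin{fact}\label{fact.def}\
\begin{enumerate}
\item[(i)] $\Diamond^=$ and $\Box^=$ are the diamond and the box of $R^=$.
\item[(ii)] $\Box\phi\lra\Delta\phi\land\circ\phi\land(\phi\vee\bullet\neg\phi)$ is valid on serial models.
\end{enumerate}
\end{fact}

For (ii), note that the right-hand side says $\Box\phi$ where $\phi$ is true, and $\Delta\phi\land\Diamond\phi$ where $\phi$ is false.\footnote{So $\La(\nabla,\bullet)$ and $\La(\Diamond)$ are equally expressive on serial models, contrary to a statement in~\cite[Sec.~3]{Fan18}. See also the correction in~\cite{Fan21}.}

In a transitive frame, a {\em cluster} is a class of worlds that are $R^=$-related in both directions. A {\em chain} of length $N$ is a sequence $x_1,\dots,x_N$ of distinct worlds with $x_{k+1}Rx_k$ for all $k<N$. It is {\em strict} if its members lie in different clusters. The members of a chain may lie in a single cluster, so $\SF$ frames have chains of every length. Logarithms are to base $2$.

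\section{Counting changes}\label{sec.count}

Fix a static formula $\psi$. Subformulas will always mean occurrences. A {\em modal node} is a subformula $\Diamond\alpha$, $\nabla\alpha$ or $\bullet\alpha$, and its {\em test} is $\Diamond\alpha$, $\nabla\alpha$ or $\Diamond\neg\alpha$, respectively. A {\em state} assigns a bit to each modal node. The state of a world records which tests are true there.

A {\em letter} is a truth assignment to the variables, so each world carries a letter. Given a set $\Lambda$ of letters, a state $g$ determines a set $Q_g(\alpha)\subseteq\Lambda$ for each subformula $\alpha$:
\begin{itemize}
\item variables and Boolean connectives are evaluated letter by letter;
\item a modal node with bit $0$ receives $\emptyset$;
\item $\Diamond\alpha$ or $\nabla\alpha$ with bit $1$ receives $\Lambda$, and $\bullet\alpha$ with bit $1$ receives $Q_g(\alpha)$.
\end{itemize}

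\begin{fact}\label{fact.test}\
\begin{enumerate}
\item[(i)] Suppose $y$ carries a letter $a\in\Lambda$ and its state agrees with $g$ on the modal nodes in $\alpha$. Then $y\vDash\alpha$ iff $a\in Q_g(\alpha)$.
\item[(ii)] The value at $y$ of the test of $\Diamond\alpha$, $\nabla\alpha$ or $\bullet\alpha$ depends only on the set of truth values that $\alpha$ takes at the successors of $y$.
\item[(iii)] In a transitive model, if $yRz$ then every test true at $z$ is true at $y$.
\end{enumerate}
\end{fact}

We shall compare states in many models, indexed by the vertices of a tree.

\begin{definition}
Let $c\geq1$. A {\em $c$-family} is a finite tree $T$ with a set $\Sigma_w\subseteq\Lambda$ at each vertex $w$, subject to the following condition. Call the pair of truth values of `$\Sigma_w\cap Q\neq\emptyset$' and `$\Sigma_w\setminus Q\neq\emptyset$' the {\em profile} of $Q$ at $w$. Then the profile of each $Q\subseteq\Lambda$ must change across at most $c$ edges.

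An assignment $w\mapsto g_w$ of states is {\em local} if the following holds for every edge $ww'$ and every modal node $\heartsuit\alpha$. If $g_w$ and $g_{w'}$ agree on the modal nodes in $\alpha$, and $Q_{g_w}(\alpha)$ has the same profile at $w$ and $w'$, then $g_w$ and $g_{w'}$ agree on $\heartsuit\alpha$.
\end{definition}

\begin{lemma}[Counting Lemma]\label{lem.count}
Suppose a local assignment on a $c$-family uses $K$ different states.
\begin{enumerate}
\item[(1)] If $\psi\in\La(\nabla,\Diamond)$ has $m$ modal nodes, then $K\leq 1+2c\,m^{\log(2c+2)}$.
\item[(2)] If $\psi\in\La(\nabla,\bullet,\Diamond)$ has size $s$, then $K\leq(3cs^3)^{\log s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E(\alpha)$ be the set of edges across which the bit of some modal node in $\alpha$, possibly $\alpha$ itself, changes. Deleting $e$ edges from a tree leaves $e+1$ components. Hence $K\leq|E(\psi)|+1$, and we bound the latter number.

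\medskip

(1) Consider a modal node $\heartsuit\alpha$. Let $\beta_1,\dots,\beta_r$ be the maximal modal nodes in $\alpha$, where $\beta_1$ contains the most modal nodes. (If $r=0$, omit them below.) Delete the edges in $E(\beta_2)\cup\dots\cup E(\beta_r)$. On each remaining component, $Q_{g_w}(\alpha)$ depends only on the bit of $\beta_1$, so it takes at most two values. Suppose an edge lies in $E(\heartsuit\alpha)$ but in no $E(\beta_i)$. Then it lies inside a component and, by locality, the profile of one of those two sets changes across it. There are at most $2c$ such edges per component. Therefore
$$|E(\heartsuit\alpha)|\leq|E(\beta_1)|+(2c+1)\sum_{i\geq2}|E(\beta_i)|+2c.$$
Put $f(m)=2c\,m^{\log(2c+2)}$. By convexity, $f(x+1)\geq f(x)+2c$, and for $x\geq y\geq0$,
$$f(x+y)-f(x)\geq f(2y)-f(y)=(2c+1)f(y).$$
Adding the $\beta_i$ one at a time, we obtain by induction that $|E(\heartsuit\alpha)|\leq f(m)$ whenever $\heartsuit\alpha$ has $m$ modal nodes. As $f$ is superadditive, the bound passes to Boolean combinations.

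\medskip

(2) We use induction on $s$, the case $s=1$ being trivial. Walk down from $\psi$ to a leaf, always entering a largest argument. List the subformulas visited as $\alpha_0,\dots,\alpha_l=\psi$, starting from the leaf. Fewer than $s$ subformulas hang off this path, and each has size at most $s/2$. Delete their sets $E$ from $T$. By the induction hypothesis, the number $N$ of components is at most $s(3cs^3)^{\log s-1}$.

Fix a component. On it, each subformula hanging off the path has a constant set $Q$. Call $i$ a {\em reset} at $w$ if $\alpha_i$ begins with $\Diamond$ or $\nabla$, or begins with $\bullet$ and has bit $0$ in $g_w$. At a reset, $Q_{g_w}(\alpha_i)$ is $\emptyset$ or $\Lambda$. Any other $\bullet$ passes its argument on unchanged. So $Q_{g_w}(\alpha_j)$ is determined by the last reset $i\leq j$ and the value there, or by the fact that there is no such reset. This leaves at most $2s$ possibilities for each $j$, and at most $2s^2$ sets in all.

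Given an edge of $E(\psi)$ inside the component, take the least $j$ such that the bit of $\alpha_j$ changes across it. By locality, the profile of $Q_{g_w}(\alpha_{j-1})$ changes across it too. So the component contains at most $2cs^2$ edges of $E(\psi)$, and
$$|E(\psi)|+1\leq N(1+2cs^2)\leq(3cs^3)^{\log s}.\qedhere$$
\end{proof}

\section{Announcing negated Moore sentences}\label{sec.moore}

For $n\geq1$, let
$$\mu_n=\lr{\neg\bullet p_1}\lr{\neg\bullet p_2}\cdots\lr{\neg\bullet p_n}\top.$$
Read the values of $p_1,\dots,p_n$ at a world as a binary number, with $p_1$ the leading digit. In a cluster of an $\SF$ model, announcing $\neg\bullet p_j$ removes the $p_j$-worlds, unless all the remaining worlds are $p_j$-worlds. So $\mu_n$ is true exactly at the worlds that carry the least number in their cluster.

\subsection{Lower bounds}

For later use, we allow the cluster to lie in any transitive frame.

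\begin{proposition}\label{prop.cluster}
Let a static formula $\psi$ be equivalent to $\mu_n$ on a transitive frame that has a cluster $C$ with at least $2^n$ worlds. Then $|\psi|\geq2^{\Omega(\sqrt n)}$. If $\psi\in\La(\nabla,\Diamond)$, then $\psi$ has at least $2^{n/2-1}$ modal nodes.
\end{proposition}

\begin{proof}
Let $\Lambda=\{0,\dots,2^n-1\}$, where a number is read as a letter that makes all variables other than $p_1,\dots,p_n$ false. Let $T$ be the path $0,1,\dots,2^n-1$, and put $\Sigma_t=\{t,\dots,2^n-1\}$. Both entries of a profile can only fall as $t$ grows, and one of them is true to the end. So this is a $1$-family.

Let $\M_t$ be a model on the frame in which the letters on $C$ are exactly those in $\Sigma_t$, and all other worlds carry $2^n-1$. The worlds of $C$ have the same successors, and hence a common state $g_t$. A successor outside $C$ does not see $C$, so what is true there is independent of $t$. By Fact~\ref{fact.test}(i) and (ii), the assignment $t\mapsto g_t$ is local.

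The worlds outside $C$ satisfy every $p_j$, so they never witness $\bullet p_j$. Hence on $C$ the formula $\mu_n$ picks out the letter $t$, that is, $Q_{g_t}(\psi)\cap\Sigma_t=\{t\}$. It follows that the $2^n$ states $g_t$ are distinct. Lemma~\ref{lem.count} gives $2^n\leq(3|\psi|^3)^{\log|\psi|}$. If $\bullet$ is absent and there are $m$ modal nodes, it gives $2^n\leq1+2m^2$.
\end{proof}

\subsection{What accident saves}

The weaker bound for accident cannot be improved. The reason is that $\bullet$ performs a test while keeping its argument, so one copy of a formula can serve for many tests.

\begin{proposition}\label{prop.accident}
Over $\SF$, $\mu_n$ has an equivalent of size $2^{O(\sqrt n)}$ in $\La(\bullet)$.
\end{proposition}

\begin{proof}
We may assume that $R$ is universal, and we identify formulas with their truth sets. Then $\bullet A=A$ for $A\neq S$, while $\bullet S=\emptyset$. Dually, $\circ\neg A=A$ for $A\neq\emptyset$, while $\circ\neg\emptyset=S$.

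Take a block of $b$ variables. Let $v(x)$ be the number that they spell at $x$, and let $\sigma_j$ be the conjunction of literals that says $v=j$. Given $\alpha$, define
$$\xi_{2^b}=\neg\alpha,\qquad\xi_j=\sigma_j\vee\bullet(\sigma_j\vee\xi_{j+1})\quad(0\leq j<2^b),\qquad\alpha'=\alpha\land\circ\neg(\alpha\land\xi_0).$$
Suppose $\alpha\neq\emptyset$, and let $k$ be the least value of $v$ on $\alpha$. We claim that $\alpha'=\alpha\cap\{v=k\}$.

For $j>k$, downward induction gives $\xi_j=\neg\alpha\cup\{v\geq j\}$, since this set is not $S$. At $j=k$ the argument of $\bullet$ is $S$, so $\xi_k=\{v=k\}$. There are now two cases.
\begin{itemize}
\item Some world in $\alpha$ has $v>k$. Then none of the remaining arguments of $\bullet$ is $S$, so $\xi_0=\{v\leq k\}$. Thus $\alpha\land\xi_0$ is the nonempty set $\alpha\cap\{v=k\}$, and so is $\alpha'$.
\item All worlds in $\alpha$ have $v=k$. Each $\xi_j$ with $j\leq k$ is a union of sets $\{v=i\}$, so $\alpha\land\xi_0$ is $\alpha$ or $\emptyset$. Either way $\alpha'=\alpha$.
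\end{itemize}
This proves the claim. Note that $|\alpha'|\leq3|\alpha|+O(b2^b)$.

Divide $p_1,\dots,p_n$ into at most $\lceil\sqrt n\rceil$ consecutive blocks of length at most $\lceil\sqrt n\rceil$. Starting from $\top$, apply the construction to the blocks in order. The result defines the worlds with the least number, and its size is $2^{O(\sqrt n)}$.
\end{proof}

\begin{theorem}\label{thm.s5}
Over $\SF$, the least size of an equivalent of $\mu_n$ is
\begin{enumerate}
\item[(1)] $2^{\Theta(n)}$ in each of $\La(\Diamond)$, $\La(\nabla)$ and $\La(\nabla,\Diamond)$;
\item[(2)] $2^{\Theta(\sqrt n)}$ in each of $\La(\bullet)$, $\La(\nabla,\bullet)$ and $\La(\nabla,\bullet,\Diamond)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only the upper bound in (1) remains. The survivors of $j$ announcements are defined by $\alpha_j$, where $\alpha_0=\top$ and $\alpha_j=\alpha_{j-1}\land(p_j\to\Box(\alpha_{j-1}\to p_j))$. On reflexive models, $\Box$ may be replaced here by $\Delta$.
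\end{proof}

The six languages are equally expressive over $\SF$. Comparing (1) with (2) shows that they differ in succinctness.

\begin{corollary}
Over $\SF$, there are $\La(\bullet)$-formulas of arbitrarily large size $s$ whose equivalents in $\La(\nabla,\Diamond)$ have size $s^{\Omega(\log s)}$.
\end{corollary}

\section{Transitive logics}\label{sec.trans}

A long chain either has many members in one cluster or contains a long strict chain. Prop.~\ref{prop.cluster} covers the first case. We now treat the second, and then frames whose chains are short.

\subsection{Long strict chains}

Take further variables $q_1,\dots,q_n$, and define in $\La(\bullet,[\cdot])$
$$\chi_j=\Diamond^=q_j\land\big(p_j\lra\Diamond^=(q_j\land\Box^=(q_j\to p_j))\big),\qquad\nu_n=\lr{\chi_1}\cdots\lr{\chi_n}\top.$$
The size of $\nu_n$ is $O(n)$. In the next proposition nothing is assumed about the worlds off the chain. Ramsey's theorem will remove their influence.

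\begin{proposition}\label{prop.chain}
Let a static formula $\psi$ be equivalent to $\nu_n$ on a class of transitive frames with arbitrarily long strict chains. Then $|\psi|\geq2^{\Omega(\sqrt n)}$. If $\psi\in\La(\nabla,\Diamond)$, then $\psi$ has $2^{\Omega(n)}$ modal nodes.
\end{proposition}

\begin{proof}
{\em The family.} Let $T$ be the tree of binary strings of length at most $n$, and write $w|i$ for the prefix of $w$ of length $i$. We also take these strings as the set $\Lambda$ of letters. The string $u$ makes $q_j$ true iff $|u|=j$, makes $p_j$ true iff $j\leq|u|$ and $u_j=1$, and makes the other variables false. Put
$$\Sigma_w=\Lambda\setminus\{w0,w1\}.$$
A nonempty set of letters is disjoint from $\Sigma_w$ for at most one $w$, and each vertex lies on at most three edges. Applying this to $Q$ and its complement, we see that we have a $6$-family.

\medskip

{\em The models.} Take a frame in the class with a strict chain $x_1,\dots,x_N$, where $N$ is sufficiently large in terms of $n$ and $\psi$. The {\em level} of a world $y$ is the number of $k$ with $yR^=x_k$. Then $x_k$ has level $k$, levels do not increase along $R$, and $yR^=x_k$ iff $y$ has level at least $k$.

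For each $w$, fix a surjection $\tau_w:\mathbb{N}\to\Sigma_w$ of period $|\Lambda|$ with $\tau_w(1)=w$. A {\em boundary} is a positive multiple of $2|\Lambda|$ that is at most $N$. Given $w$ of length $k$ and boundaries $b_0<\dots<b_{k-1}$, define the model $\M(w;b_0,\dots,b_{k-1})$ as follows, where $b_{-1}=-1$. A world of level $\lambda$ carries
$$\tau_{w|i}(\lambda)\ \text{ if }b_{i-1}<\lambda\leq b_i\text{ with }0\leq i<k,\qquad\qquad\tau_w(\lambda)\ \text{ if }\lambda>b_{k-1}.$$

For each $k\leq n$, colour a set $\{b_0<\dots<b_k\}$ of boundaries by the function that sends each $w$ of length $k$ to the state of $x_{b_k}$ in $\M(w;b_0,\dots,b_{k-1})$. The number of colours is bounded in terms of $n$ and $\psi$. By repeated use of the finite Ramsey theorem, there is a set of boundaries $b_0<\dots<b_{n+1}$ that is homogeneous for all these colourings. Fix it, and for $|w|=k$ write $\M_w$ for $\M(w;b_0,\dots,b_{k-1})$. By homogeneity,
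\begin{equation}\label{eq.stable}
x_{b_k}\text{ and }x_{b_{k+1}}\text{ have the same state in }\M_w.
\end{equation}
Call this state $g_w$.

\medskip

{\em Locality.} Let $w'$ be a child of $w$, where $|w|=k$, and put $x=x_{b_k}$ and $x'=x_{b_{k+1}}$. The models $\M_w$ and $\M_{w'}$ coincide on the worlds of level at most $b_k$, and these form a generated submodel. So $x$ has state $g_w$ in both. The state of $x'$ is $g_w$ in $\M_w$, and $g_{w'}$ in $\M_{w'}$.

Suppose $g_w$ and $g_{w'}$ agree on the modal nodes in $\alpha$, and $Q=Q_{g_w}(\alpha)$ has the same profile at $w$ and $w'$. Let $y$ be a successor of $x'$. If its level is at most $b_k$, then $\alpha$ has the same value at $y$ in both models. Otherwise $x'RyRx$. By Fact~\ref{fact.test}(iii), in both models the state of $y$ then agrees with $g_w$ on the modal nodes in $\alpha$. So $\alpha$ is true at $y$ iff the letter of $y$ lies in $Q$.

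The successors of this second kind include a full period of the chain. Hence their letters make up exactly $\Sigma_w$ in $\M_w$, and exactly $\Sigma_{w'}$ in $\M_{w'}$. Since the profiles agree, $\alpha$ takes the same set of values on the successors of $x'$ in both models. By Fact~\ref{fact.test}(ii), the assignment is local.

\medskip

{\em The announcements.} Let $|u|=n$. We claim that the survivors of $\chi_1,\dots,\chi_j$ in $\M_u$ are the worlds of level above $b_{j-1}$ that agree with $u$ on $p_1,\dots,p_j$. This is trivial for $j=0$.

Assume it for $j-1$, and work in the submodel of those survivors. Every $q_j$-world carries a child of $u|(j-1)$. Such letters are missing from $\Sigma_{u|(j-1)}$, so every $q_j$-world has level above $b_{j-1}$. The world $z=x_{b_{j-1}+1}$ carries $u|j$, so it is present and satisfies $q_j$. Therefore $\Diamond^=q_j$ holds exactly at the worlds $y$ of level above $b_{j-1}$, and all of these satisfy $yR^=z$. Moreover, every $q_j$-world seen from $z$ has the same level as $z$, and hence the same letter. Thus $q_j\land\Box^=(q_j\to p_j)$ holds at $z$ if $u_j=1$, and holds nowhere if $u_j=0$. The claim follows for $j$.

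By (\ref{eq.stable}) and Fact~\ref{fact.test}(iii), the worlds $x_\lambda$ with $b_n<\lambda<b_{n+1}$ all have state $g_u$ in $\M_u$. Together they carry every letter, since $\Sigma_u=\Lambda$. So, by the claim, $u$ is the only string of length $n$ in $Q_{g_u}(\psi)$. The $2^n$ states $g_u$ are therefore distinct, and Lemma~\ref{lem.count} with $c=6$ gives both bounds.
\end{proof}

\subsection{Bounded chains}

We prove the upper bound for a larger language. As in~\cite{BCGM}, a {\em connective} is an $\La(\Diamond)$-formula $\theta(p_1,\dots,p_r)$ that is used as a primitive symbol, and so counts as one node. For a finite set $\Gamma$ of connectives, $\La(\Diamond,\Gamma)$ and $\La(\Diamond,\Gamma,[\cdot])$ are the resulting languages. We treat $\top,\neg,\land,\Diamond,\nabla,\bullet$ as connectives too.

The following is the balancing argument of Spira~\cite{Spira}.

\begin{lemma}\label{lem.spira}
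Fix a finite set $A$ and a number $r$. Suppose that each node of a rooted tree has at most $r$ children, and has a value in $A$ that is determined by the values of its children and at most $r$ Boolean inputs. Then, for $a\in A$, `the root has value $a$' is expressed by a Boolean formula in the inputs whose size is polynomial in the size of the tree.
\end{lemma}

\begin{proof}
Choose a node whose removal leaves pieces of at most half the size. Form a disjunction over the possible values of this node and its children. In each disjunct, check the node directly and check each piece recursively, with the chosen values fixed. The size bound obeys $F(s)\leq C\cdot F(s/2)$ for a constant $C$.
\end{proof}

\begin{proposition}\label{prop.upper}
Fix $h\geq1$ and a finite $\Gamma$. On the transitive frames with no chain longer than $h$, every $\phi\in\La(\Diamond,\Gamma,[\cdot])$ has an equivalent in $\La(\Diamond)$ whose size is polynomial in $|\phi|$ and whose modal depth is $O(h)$.
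\end{proposition}

\begin{proof}
{\em Step 1: a system of equations.} We name the diamonds by fresh variables, much as in~\cite{Lutz}. For each occurrence of a connective in $\phi$, and each subformula $\Diamond\delta$ of its definition, take a fresh variable. For each subformula $\alpha$ of $\phi$, define a Boolean expression $\alpha^*$ as follows. Put $p^*=p$ and $(\lr{\beta}\gamma)^*=\beta^*\land\gamma^*$. If $\alpha=\theta(\beta_1,\dots,\beta_r)$, obtain $\alpha^*$ from the definition of $\theta$ by replacing its maximal subformulas $\Diamond\delta$ with their fresh variables, and its arguments with the $\beta_i^*$. Define $\delta^*$ in the same way for each $\Diamond\delta$ in that definition.

The {\em context} $X_\alpha$ is the conjunction of the $\beta^*$ such that $\alpha$ lies within $\gamma$ in a subformula $\lr{\beta}\gamma$. To the fresh variable $g_i$ that names $\Diamond\delta$ at $\alpha$, attach the equation
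\begin{equation}\label{eq.system}
g_i\lra\Diamond B_i,\qquad\text{where }B_i=X_\alpha\land\delta^*.
\end{equation}
List the fresh variables in order of evaluation: arguments before their connective, inner diamonds before outer ones, and an announcement before what follows it. Then $B_i$ contains $g_j$ only for $j<i$. So in every model there is exactly one valuation of $\bar g$ that makes all the equations true everywhere. We call it the {\em solution}.

Under the solution, induction in the same order shows two things: $X_\alpha$ defines the submodel in which $\alpha$ is evaluated, and $\alpha^*$ gives the value of $\alpha$ throughout that submodel. In particular $\phi^*$ is equivalent to $\phi$. By Lemma~\ref{lem.spira} with $A=\{0,1\}$, we can write $\phi^*$ and the $B_i$ in polynomial size. It remains to define the solution by short formulas.

\medskip

{\em Step 2: one cluster.} Given bits $e_i$ and $\rho$, and letters $a_1,\dots,a_h$ for the variables of $\phi$, consider the Boolean recursion
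\begin{equation}\label{eq.cluster}
g_i=e_i\vee\Big(\rho\land\bigvee_{j\leq h}B_i(a_j,\bar g)\Big).
\end{equation}
We claim that each $g_i$ is computed by a Boolean formula $F_i(\bar e,\rho,\bar a)$ of polynomial size.

Fix $i$. Once the inputs are given, the part of the recursion inside a subformula $\alpha$ depends on the rest only through the set $X=\{j\mid X_\alpha(a_j,\bar g)=1\}$. Let the {\em behaviour} of $\alpha$ be the function that sends each possible $X\subseteq\{1,\dots,h\}$ to the resulting set $\{j\mid\alpha^*(a_j,\bar g)=1\}$, paired with the resulting value of $g_i$. If $g_i$ was not introduced inside $\alpha$, we use $0$ for the second entry.

Behaviours range over a finite set that depends only on $h$. The behaviour of a variable is given by $h$ input bits. That of $\theta(\beta_1,\dots,\beta_r)$ is determined by the behaviours of its arguments, by $\rho$, and by the boundedly many bits $e_l$ that belong to this occurrence of $\theta$. That of $\lr{\beta}\gamma$ is determined by those of $\beta$ and $\gamma$: if $\beta$ returns $Y$ on $X$, and $\gamma$ returns $Z$ on $X\cap Y$, then it returns $Y\cap Z$, with the disjunction of the two second entries. The claim now follows from Lemma~\ref{lem.spira}.

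\medskip

{\em Step 3: all clusters.} For a tuple $\bar\gamma$ of formulas, put
$$\ok(\bar\gamma)=\Box^=\bigwedge_i\big(\gamma_i\lra\Diamond B_i(\bar\gamma)\big),$$
where $B_i(\bar\gamma)$ results from substituting $\bar\gamma$ for $\bar g$, and $\Box^=$ is written out in $\La(\Diamond)$. Apply uniqueness of the solution to the submodel generated by a world $x$. It shows that $\ok(\bar\gamma)$ holds at $x$ iff $\bar\gamma$ agrees with the solution at $x$ and at all successors of $x$.

The {\em depth} of $x$ is the greatest length of a strict chain $x_1,\dots,x_k=x$. We construct tuples $\bar\gamma^k$ that agree with the solution at all worlds of depth at most $k$. Let $\bar\gamma^0$ consist of copies of $\top$. Given $\bar\gamma^{k-1}$, put $o=\ok(\bar\gamma^{k-1})$. Let $D=(d_1,\dots,d_h)$ range over the tuples of conjunctions of at most $h$ literals in the variables of $\phi$. There are polynomially many such tuples. Let $F_i^D$ result from $F_i$ by the substitutions
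$$e_l:=\Diamond(o\land B_l(\bar\gamma^{k-1})),\qquad\rho:=\Diamond\neg o,\qquad a_j(p):=\Diamond(\neg o\land d_j\land p),$$
and define
$$\gamma_i^D=(o\land\gamma_i^{k-1})\vee(\neg o\land F_i^D),\qquad\gamma_i^k=\bigvee_D\big(\ok(\bar\gamma^D)\land\gamma_i^D\big).$$

Let $x$ have depth at most $k$. Every tuple that passes $\ok$ at $x$ is correct there, so it suffices to find one $D$ that passes. If $o$ holds at $x$, any $D$ will do. Otherwise $o$ fails throughout the cluster $C$ of $x$. It holds at all successors outside $C$, because they have smaller depth. So, at the worlds of $C$, the formulas $e_l$ give the contribution of those successors to (\ref{eq.system}), and $\rho$ says whether $C$ sees itself.

If $\rho$ is false, any $D$ will do again. If $\rho$ is true, list the letters on $C$, restricted to the variables of $\phi$, as $a_1,\dots,a_h$, with repetitions if needed. Choose $d_j$ true of $a_j$ and false of the listed letters different from it. Then the substituted formulas give exactly these letters. The solution is constant on $C$ and satisfies (\ref{eq.cluster}). So the $F_i^D$ are correct on $C$, and $\ok(\bar\gamma^D)$ holds at $x$.

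Each round multiplies the size by a polynomial in $|\phi|$ and adds a constant to the modal depth. All depths are at most $h$, so $\phi^*(\bar\gamma^h)$ is the required formula.
\end{proof}

\subsection{The dichotomy}\label{sec.dichotomy}

To pass from frames to arbitrary logics, we need a classical result; see~\cite{Segerberg,Fine} and~\cite[Secs.~8.6 and 10.4]{CZ}.

\begin{fact}\label{fact.fmp}
Let $L$ be a normal extension of $\KF$. If the strict chains in the finite frames for $L$ have bounded length, then $L$ is the logic of its finite frames.
\end{fact}

Indeed, in a canonical model for $L$ over finitely many variables, the worlds of depth at most $k$ form a finite frame for $L$, and every other world is or sees a world of depth $k+1$. Under the hypothesis, these canonical models are therefore finite.

\begin{theorem}\label{thm.main}
Let $L$ be a normal extension of $\KF$, in a language with infinitely many variables. The following are equivalent.
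\begin{enumerate}
\item[(a)] The chains in the finite frames for $L$ have bounded length.
\item[(b)] $\La(\Diamond,[\cdot])$ translates polynomially into $\La(\Diamond)$ over $L$.
\item[(c)] $\La(\nabla,\bullet,[\cdot])$ translates polynomially into $\La(\nabla,\bullet)$ over $L$.
\item[(d)] For every finite set $\Gamma$ of connectives, $\La(\Diamond,\Gamma)$ translates polynomially into $\La(\Diamond)$ over $L$.
\end{enumerate}
If they fail, then there are formulas of size $O(n)$ in $\La(\bullet,[\cdot])$ whose $L$-equivalents have size $2^{\Omega(n)}$ in $\La(\nabla,\Diamond)$, and size $2^{\Omega(\sqrt n)}$ in $\La(\nabla,\bullet,\Diamond)$.
\end{theorem}

\begin{proof}
Assume (a), with bound $h$. By Fact~\ref{fact.fmp}, formulas that are equivalent on all transitive frames with no chain longer than $h$ are $L$-equivalent. So Prop.~\ref{prop.upper} gives (b) and (d).

For (c), let $\phi\in\La(\nabla,\bullet,[\cdot])$. Take its translation from Prop.~\ref{prop.upper}, and rewrite the modalities by Fact~\ref{fact.def}(ii), obtaining $\phi'\in\La(\nabla,\bullet)$. The modal depth is bounded, so the size grows only by a constant factor. Let $\M$ be transitive with no chain longer than $h$, and obtain $\M'$ by adding a loop at each world without successors. Then $\M'$ is serial and transitive and has the same chains, so $\phi$ and $\phi'$ agree on $\M'$. At the altered worlds, all formulas $\nabla\alpha$ and $\bullet\alpha$ are false, in every submodel of $\M$ or $\M'$. By induction, the loops therefore affect no formula of $\La(\nabla,\bullet,[\cdot])$. Hence $\phi$ and $\phi'$ agree on $\M$.

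Now suppose (a) fails. Then the finite frames for $L$ have arbitrarily large clusters or arbitrarily long strict chains. The lower bounds follow from Prop.~\ref{prop.cluster} for $\mu_n$, or from Prop.~\ref{prop.chain} for $\nu_n$. This refutes (c). Each announcement in these formulas has constant size, so they can also be written in $\La(\Diamond,[\cdot])$ with size $O(n)$. This refutes (b).

Finally, in either family the $j$th announcement is $\chi(p_j,q_j)$ for one fixed formula $\chi(p,q)$. Let $\theta(r,p,q)$ be an $\La(\Diamond)$-equivalent of $\lr{r}\chi(p,q)$. Put $\alpha_0=\top$ and $\alpha_j=\theta(\alpha_{j-1},p_j,q_j)$. Then $\alpha_n$ has size $O(n)$ in $\La(\Diamond,\{\theta\})$ and defines the survivors of the $n$ announcements. This refutes (d).
\end{proof}

The polynomial side contains all tabular transitive logics, and all normal extensions of $\mathbf{GL}$ or $\mathbf{Grz}$ of finite depth. The other side contains $\mathbf{S4.3}$, $\mathbf{GL.3}$, $\mathbf{Grz.3}$, $\mathbf{KD45}$ and $\SF$.

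\paragraph*{Note} When $\theta$ is written out in the last formula $\alpha_n$, only $O(n)$ distinct subformulas appear. So modal circuits are exponentially more succinct than modal formulas in every transitive logic for which (a) fails. This was known for $\mathbf{K}$~\cite{DFHI} and $\mathbf{S4}$~\cite{Pfau}.

\section{Adding a second agent}\label{sec.two}

Theorem~\ref{thm.s5} needs unboundedly many variables, because single-agent $\SF$ has only finitely many inequivalent formulas in finitely many variables. With two agents $a,b$, one variable is enough. As in~\cite{FG}, the lower bound will concern formulas that distinguish worlds of a single model. Put
$$A=\nabla_ap\land\Box_a\Diamond_bp,\qquad B=\nabla_bp\land\Box_b\neg A,$$
$$\eta_0=p\land\Diamond_a\neg p\land\Diamond_b\neg p,\qquad\eta_{n+1}=\lr{\neg\eta_n}(p\land(A\vee B)).$$
The size of $\eta_n$ is $O(n)$, also when $\nabla_a$ and $\nabla_b$ are written out.

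\begin{theorem}\label{thm.two}
For $n\geq1$, every $\La(\Diamond_a,\Diamond_b)$-formula equivalent to $\eta_n$ over two-agent $\SF$ has at least $2^{\lfloor(n-1)/2\rfloor}$ modal nodes.
\end{theorem}

\begin{proof}
Let $x$ range over even and $y$ over odd natural numbers, and let $*$ be a new symbol. Consider the model with the following worlds:
\begin{itemize}
\item the pairs $(x,y)$ with $|x-y|\neq1$, where $p$ is false;
\item $(0,1)$, the pairs $(x,*)$ with $x\geq2$, and the pairs $(*,y)$ with $y\geq3$, where $p$ is true.
\end{itemize}
Any other variables are false everywhere. Agent $a$ relates the worlds with the same first coordinate, and agent $b$ those with the same second coordinate. We name each equivalence class by that coordinate.

The formula $\eta_0$ holds exactly at $(0,1)$. We claim that for $n\geq1$, $\eta_n$ holds exactly at $(2n,*)$ and $(*,2n+1)$. Assume the description of $\eta_n$, where $n\geq0$. After announcing $\neg\eta_n$, the classes without a $p$-world are $2n$ and $2n+1$. So $\Box_a\Diamond_bp$ holds on the $a$-classes that miss the class $2n+1$, namely $2n$, $2n+2$ and $*$. Among these, $\nabla_ap$ holds only on $2n+2$, so $A$ defines this class. In the same way $B$ defines the class $2n+3$. The claim follows for $n+1$.

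\medskip

For $\beta=\Diamond_a\alpha$, divide the even numbers according to whether $\beta$ holds on their class. The induction below shows that one of the two parts is finite, and we call this part $D(\beta)$. Define $D(\Diamond_b\alpha)$ likewise among the odd numbers. For $H\geq1$, call $\beta$ {\em $H$-confined} if
$$D(\beta)\subseteq[0,H+4],\qquad\text{and}\qquad H+4\in D(\beta)\text{ implies }H+2\in D(\beta).$$

Let $\beta=\Diamond_a\alpha$, and let $\beta_1,\dots,\beta_r$ be the maximal modal nodes in $\alpha$. Suppose $\beta_1$ is $H$-confined and $D(\beta_i)\subseteq[0,H]$ for $i\geq2$. We show that $\beta$ is $H$-confined. Put $Z=D(\beta_1)\setminus[0,H]$. For $x>H+1$, the class of $x$ contains $(x,*)$, all $(x,y)$ with $y\leq H$, and infinitely many $(x,y)$ with $y>H$ and $y\notin Z$. There are two cases.
\begin{itemize}
\item $\beta_1$ begins with $\Diamond_a$. For $x>H+1$, the value of $\beta$ depends only on whether $x\in Z$. So above $H+1$, the set $D(\beta)$ is empty or coincides with $Z$, and $\beta$ is $H$-confined.
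\item $\beta_1$ begins with $\Diamond_b$. For $x>H+1$, the value of $\beta$ depends only on whether $(x,y)$ is a world for some $y\in Z$. So above $H+1$, the set $D(\beta)$ is empty or consists of the $x$ with $\emptyset\neq Z\subseteq\{x-1,x+1\}$. Such an $x\geq H+5$ would force $Z=\{H+4\}$, which confinement excludes. If $x=H+4$ qualifies, then $Z=\{H+3\}$, so $H+2$ qualifies too. Thus $\beta$ is $H$-confined.
\end{itemize}
If $r=0$, then $\beta$ is constant above $H+1$, so it is $H$-confined as well. The argument for $\Diamond_b$ is symmetric.

We conclude, by induction on $k$, that a modal node $\beta$ containing fewer than $2^k$ modal nodes has $D(\beta)\subseteq[0,4k+1]$. This is vacuous for $k=0$. For $k\geq1$, walk down from $\beta$, always entering a maximal modal node that contains the most modal nodes. Those passed over contain fewer than $2^{k-1}$ each, so their sets $D$ lie in $[0,4k-3]$. Going back up the path, every node on it is $(4k-3)$-confined, as required.

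An equivalent of $\eta_n$ distinguishes $(2n,*)$ from all the other worlds $(x,*)$. These worlds agree on the variables and on all formulas $\Diamond_b\alpha$. So $2n\in D(\beta)$ for some modal node $\beta$ of the equivalent. For $k=\lfloor(n-1)/2\rfloor$ we have $4k+1<2n$, and hence $\beta$ contains at least $2^k$ modal nodes.
\end{proof}

Further agents can be given the same relation as $a$. Together with Theorem~\ref{thm.s5}, this settles every case of Lutz's question.

\begin{corollary}
Over $\SF$ with $k\geq1$ agents and a nonempty set $\BP$ of variables, public announcement logic is exponentially more succinct than epistemic logic iff $k\geq2$ or $\BP$ is infinite.
\end{corollary}

\section{Concluding words}

With infinitely many variables, no reduction of announcements to standard modal logic, or to the logic of contingency and accident, can be polynomial over a transitive logic with unbounded chains. Over every other transitive logic there is a polynomial one. In single-agent $\SF$, the negated Moore sentences already force the growth, and their cost is exponential for contingency but subexponential for accident.

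Three questions remain open here. First, the bound $2^{\Omega(\sqrt n)}$ for $\La(\nabla,\bullet)$ is optimal for $\mu_n$ over $\SF$, but we do not know whether other announcements force size $2^{\Omega(n)}$ there. Second, we have not classified the transitive logics when the number of variables is fixed. Third, we have no classification without transitivity, on which both Fact~\ref{fact.test}(iii) and the upper bound depend.

\end{document}
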